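# Degree-Independent Farkas Type Lemmas and the Pareto Front of One-Sided Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation from above of a continuous function on $[0,1]$ by polynomials of degree at most $n$, with the uniform error and the $L_1$ error (for Lebesgue measure) as competing objectives. We prove that a single polynomial majorant is optimal, up to an absolute constant, in all rearrangement invariant norms at once. We then determine both ends of the Pareto front, in the worst case over all functions and degrees. Keeping the uniform error within a factor $1+\eta$ of its minimum costs a factor $\exp\big((\pi^2/2+o(1))/\sqrt\eta\big)$ in $L_1$ as $\eta\to0$. Keeping it within a factor $a\ge2$ costs a relative $L_1$ loss of exact order $1/a$. By duality we obtain Farkas type lemmas and multiplier bounds that do not depend on the degree. In particular, a quadrature rule whose negative weights have total mass $m\le1$ lies within $C\sqrt m$, in total variation, of a positive rule that is exact to the same degree, and this order cannot be improved.

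## 1 Introduction

We begin with the question in informal terms. A continuous function $g$ on $[0,1]$ has a polynomial majorant of given degree that is best in the uniform norm, and another that is best in $L_1$. How much is lost if one polynomial must serve both purposes, and does the loss grow with the degree?

Dinh, Goberna and Volle [1, Section 6.2] end their study of Farkas type lemmas with this biobjective problem. Let $\Pi_n$, $n\ge1$, be the space of real polynomials of degree at most $n$. They scalarize the problem as

$$(\mathrm P_\varepsilon)\qquad V(\varepsilon):=\min\Big\{\int_0^1(p-g)\ :\ p\in\Pi_n,\ \ g\le p\le g+\varepsilon\Big\}.$$

The Farkas multipliers of this two-sided system are signed quadrature rules. Let $\mathcal Q_n$ be the set of finitely supported families $\lambda=(\lambda_t)_{t\in[0,1]}$ such that $\lambda(p):=\sum_t\lambda_tp(t)=\int_0^1p$ for all $p\in\Pi_n$. Let $\mathcal Q_n^+$ consist of those with nonnegative weights. Put $\|\lambda\|=\sum_t|\lambda_t|$ and $\lambda_t^-=\max\{-\lambda_t,0\}$. Up to notation, [1] characterizes by closedness criteria the equivalence of

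$(\mathcal A)\quad p\in\Pi_n,\ g\le p\le g+\varepsilon\ \Longrightarrow\ \int_0^1(p-g)\ge\alpha$

and

$(\mathcal B)\quad \exists\lambda\in\mathcal Q_n$ such that $\lambda(g)-\int_0^1g-\varepsilon\|\lambda^-\|\ge\alpha$.

These criteria are qualitative and concern one degree at a time. They do not tell how large $V(\varepsilon)$ or the multipliers are. We answer both questions, with sharp orders and uniformly in the degree.

To be precise, for $r\in\{1,\infty\}$ let $E_r:=\min\{\|p-g\|_r:p\in\Pi_n,\ p\ge g\}$. The worst Pareto front is described by the nonincreasing function

$$\Phi(a):=\sup\Big\{\frac{V(aE_\infty)}{E_1}\ :\ n\ge1,\ g\in\mathcal C[0,1]\setminus\Pi_n\Big\},\qquad a\ge1.$$

It is not clear beforehand that $\Phi$ is finite anywhere. We prove that it is finite exactly for $a>1$, and that

$$\lim_{\eta\downarrow0}\sqrt\eta\,\log\Phi(1+\eta)=\frac{\pi^2}2,\qquad\qquad\frac ca\le\Phi(a)-1\le\frac Ca\quad(a\ge2).$$

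Both upper bounds rest on a result of independent interest: one majorant is near-best in every rearrangement invariant norm, with an absolute constant and with no increase of the degree.

One-sided $L_1$ approximation and its duality with positive quadrature are classical [2, 3]. See [4] for estimates by moduli of smoothness and [5] for computation. Recent extensions of Farkas' lemma in general spaces include [6, 7]. Solutions that are nearly optimal for all symmetric convex costs appear in combinatorial optimization [8]. The results closest to ours come from the theory of Hardy spaces. Jones' interpolation theorem [9], in the form that Pisier [10] calls $K$-closedness, yields analytic functions that are near-best in two norms at once; see also [11]. Weighted versions are in [12, 13], and Kislyakov and Zlotnikov [14] treat coinvariant subspaces of the shift, which include spaces of polynomials. Those results have no inequality constraints. We use the weighted theorem as a tool, and our Lemma 2 is a variant of known facts. To our knowledge, Theorems 3, 7, 10 and 13 are new. They concern one variable and Lebesgue measure, and we do not compute the absolute constants.

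Section 2 derives simultaneous approximation from a primal closedness property (Theorem 3). Section 3 gives the dual description of the front and a tool for lower bounds. Sections 4 and 5 treat the two ends of the front (Theorems 7 and 10). Section 6 contains applications to Farkas multipliers and to quadrature (Theorem 13).

## 2 Primal closedness and simultaneous approximation

The letters $c,C$ denote positive absolute constants, which may change from line to line. Any dependence on parameters is shown by subscripts.

Put $t=(1+\cos\theta)/2$ and $z=e^{i\theta}$. Functions on $[0,1]$ become even functions on the circle, and $dt$ becomes the probability measure

$$d\mu=\tfrac14\,\omega\,d\theta,\qquad\omega:=|\sin\theta|.$$

The norms $\|\cdot\|_r$ refer to $\mu$, while convolutions refer to $d\theta/2\pi$. We denote by $\mathcal T_n$ and $\mathcal P_n$ the complex trigonometric polynomials with spectrum in $[-n,n]$ and $[0,n]$, respectively. Thus $\Pi_n$ consists of the real even elements of $\mathcal T_n$. The Fejér kernel $\kappa_m\in\mathcal T_{m-1}$ satisfies $\kappa_m(0)=m$ and $0\le\kappa_m\le\min\{m,\pi^2/(m\theta^2)\}$ for $|\theta|\le\pi$. The inequalities of Bernstein, Bernstein–Szegő and Jackson can be found in [15].

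Let $\omega_n=\omega+1/n$, $\|f\|_{1,n}=\int|f|\omega_n\,d\theta$, and $\Psi_n(\theta)=n(1+n|\theta|)^{-4}$ for $|\theta|\le\pi$. Since $\omega_n(\theta)\le(1+n|\theta-\theta'|)\,\omega_n(\theta')$, convolution with $\Psi_n$ is bounded for $\|\cdot\|_{1,n}$ and for $\|\cdot\|_\infty$, uniformly in $n$.

Given a smooth real $\chi$ supported in $[-2,2]$, let $M_\chi$ multiply the $k$-th Fourier coefficient by $\chi(k/n)$. By Poisson summation its kernel is dominated by $C_\chi\Psi_n$. Define

$$R_\chi f:=M_\chi\big((1-z^{4n})f\big).$$

Then $R_\chi=M_\chi$ on $\mathcal T_n$, and $R_\chi$ maps the Hardy space $H^\infty$ into itself. Since $|1-z^{4n}|\le2\min\{1,2n\omega\}$, we have $|1-z^{4n}|\,\omega_n\le6\omega$. Hence

$$\|R_\chi f\|_{1}\le\|R_\chi f\|_{1,n}\le C_\chi\|f\|_1,\qquad\|R_\chi f\|_\infty\le C_\chi\|f\|_\infty.\tag{1}$$

Taking $\chi=1$ on $[-1,1]$, we obtain

$$|v|\le C\,\Psi_n*|v|\quad\text{and}\quad\|v\|_{1,n}\le C\|v\|_1\qquad\forall v\in\mathcal T_n.\tag{2}$$

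The following construction is of a type familiar in one-sided approximation [4].

**Lemma 1.** *There is a monotone, subadditive map $S$ from the nonnegative continuous functions on the circle into $\mathcal T_n$ which preserves evenness and satisfies*

$$Su\ge u,\qquad\|Su\|_\infty\le C\|u\|_\infty,\qquad\big\|S|v|\big\|_1\le C\|v\|_1\quad\forall v\in\mathcal T_n.$$

**Proof.** Let $u^\#(\theta)=\max\{u(\theta'):|\theta'-\theta|\le1/n\}$, and let $J=\kappa_m^2/m$ with $m=\lfloor n/2\rfloor+1$. Then $J\in\mathcal T_n$, $0\le J\le C\Psi_n$, and $J\ge cn$ for $|\theta|\le1/n$. So $Su:=C_0\,J*u^\#$ dominates $u$ for a suitable absolute constant $C_0$.

Only the last estimate needs an argument. A shift by at most $1/n$ changes $\Psi_n$ by a bounded factor. Hence (2) gives $|v|^\#\le C\Psi_n*|v|$, and $\|S|v|\|_{1,n}\le C\|v\|_{1,n}\le C\|v\|_1$. $\square$

We shall use the weighted form of Jones' theorem: if $\log w\in BMO$, then the couple $(H^1(w),H^\infty)$ is $K$-closed in $(L^1(w),L^\infty)$. See [12, 13], and [16, Theorem 1] for this formulation. Since $\log\omega\in BMO$, it gives the following statement.

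**(K)** *If $f\in H^\infty$ and $f=f_1+f_2$ with $f_1,f_2\in L^\infty$, then $f=x+y$ with $x,y\in H^\infty$, $\|x\|_1\le C\|f_1\|_1$ and $\|y\|_\infty\le C\|f_2\|_\infty$.*

We transfer (K) to polynomials by treating the two ends of the spectrum separately. This device is known from the study of polynomial subspaces of the disc algebra (cf. [17]).

**Lemma 2.** *Statement* (K) *remains true, with an absolute constant, when $H^\infty$ is replaced by $\mathcal P_n$, $\mathcal T_n$ or $\Pi_n$.*

**Proof.** Fix a smooth real $\chi_1$ supported in $[-1,2/3]$ with $\chi_1(s)+\chi_1(1-s)=1$ on $[0,1]$. Fix also a smooth real $\chi_2$ supported in $[-1,1]$ and equal to $1$ on $[0,2/3]$.

Let $f=f_1+f_2\in\mathcal P_n$. By (1) and (K), the function $R_{\chi_1}f=R_{\chi_1}f_1+R_{\chi_1}f_2$ can be written as $x+y$ with $x,y\in H^\infty$ satisfying the required bounds. Then

$$R_{\chi_1}f=R_{\chi_2}R_{\chi_1}f=R_{\chi_2}x+R_{\chi_2}y.$$

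Both terms lie in $\mathcal P_n$, and by (1) they still satisfy the bounds.

The involution $f^\dagger=z^n\bar f$ preserves $\mathcal P_n$ and both norms, and $f=R_{\chi_1}f+(R_{\chi_1}f^\dagger)^\dagger$. This settles the case of $\mathcal P_n$, and hence that of $\mathcal T_n=z^{-n}\mathcal P_{2n}$. For $\Pi_n$, take real even parts. $\square$

For bounded $f$ and $0<s\le1$, recall Peetre's functional

$$K(s,f):=\min_{f=f_1+f_2}\big(\|f_1\|_1+s\|f_2\|_\infty\big)=\sup_{\mu(B)=s}\int_B|f|\,d\mu.\tag{3}$$

It is nondecreasing in $s$, and $K(s,f)/s$ increases to $\|f\|_\infty$ as $s\downarrow0$. If $K(s,f)\le K(s,\tilde f)$ for all $s$, then $\|f\|_X\le\|\tilde f\|_X$ for every rearrangement invariant Banach function norm $\|\cdot\|_X$, in particular for every $L_r$ norm with $1\le r\le\infty$ [18, Chapter 2].

**Theorem 3 (One polynomial for all norms).** *There is an absolute constant $\Gamma$ with the following property. Let $n\ge1$ and $g\in\mathcal C[0,1]$. Let $h\in\mathcal C[0,1]$ or $h\equiv-\infty$, and put $\mathcal F=\{q\in\Pi_n:q\ge h\}$. Then there exists $p\in\mathcal F$ such that*

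$$\|p-g\|_X\le\Gamma\min_{q\in\mathcal F}\|q-g\|_X$$

*for every rearrangement invariant Banach function norm $\|\cdot\|_X$ on $[0,1]$.*

**Proof.** We may assume that $g\notin\mathcal F$. Put $e(s)=\min_{q\in\mathcal F}K(s,q-g)>0$. It suffices to find $p\in\mathcal F$ with $K(s,p-g)\le Ce(s)$ for all $s\in(0,1]$. The function $e$ is nondecreasing, and $e(s)/s$ is nonincreasing and bounded. In particular, $e$ is continuous and $e(0^+)=0$.

We discretize $e$ as in the theory of $K$-divisibility [19]. Let $s_0=1$. Given $s_k$, put $e_k=e(s_k)$ and $l_k=e_k/s_k$. Let $s_{k+1}$ be the largest $s<s_k$, if there is one, such that

$$e(s)\le e_k/2\quad\text{and}\quad e(s)/s\ge2l_k.\tag{4}$$

At $s=s_{k+1}$ one of these inequalities is an equality. Since $e(s)/s$ is bounded, the process stops at some $s_N$, and then $e(s)/s<2l_N$ for all small $s$.

For $k<N$, let $q_k\in\mathcal F$ attain $e(s_k)$. For small $s$, the sets $\{q\in\mathcal F:K(s,q-g)\le2l_Ns\}$ are nonempty and compact, and they shrink as $s\downarrow0$. Let $q_N$ belong to all of them, so that $\|q_N-g\|_\infty\le2l_N$.

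Each $q_k-g$ is the sum of a function of $L_1$ norm at most $2e_k$ and a function of uniform norm at most $2l_k$. By Lemma 2,

$$q_k-q_{k+1}=x_k+y_k,\qquad x_k,y_k\in\Pi_n,\quad\|x_k\|_1\le Ce_k,\quad\|y_k\|_\infty\le Cl_{k+1}.$$

Put $X_j=\sum_{j\le k<N}x_k$ and $Y_j=\sum_{0\le k<j}y_k$. By (4), $\|X_j\|_1\le Ce_j$ and $\|Y_j\|_\infty\le Cl_j$. The polynomial $p_0:=q_j-X_j+Y_j$ does not depend on $j$. Define

$$p:=p_0+S\Big(\min_{0\le j\le N}|q_j-p_0|\Big)\in\Pi_n.$$

At each point $p$ is at least one of the values $q_j$, so $p\in\mathcal F$. Moreover, for every $j$,

$$|p-q_j|\le|X_j|+S|X_j|+|Y_j|+S|Y_j|.$$

Lemma 1 now gives $K(s_j,p-g)\le Ce_j$. Since $X_N=0$, it also gives $\|p-g\|_\infty\le Cl_N$.

It remains to treat an arbitrary $s$. If $s\le s_N$, then $K(s,p-g)\le Csl_N\le Ce(s)$. Let $s_{k+1}\le s\le s_k$. If $e_{k+1}=e_k/2$, then $K(s,p-g)\le Ce_k\le2Ce(s)$. Otherwise $l_{k+1}=2l_k$, and $K(s,p-g)\le Csl_{k+1}\le2Ce(s)$. $\square$

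**Corollary 4.** *Let $q_0,q_1\in\Pi_n$ be majorants of $g\in\mathcal C[0,1]$, and let $\sigma>0$. Then $g$ has a majorant $p\in\Pi_n$ with*

$$\|p-q_0\|_\infty\le C\sigma,\qquad\|p-q_1\|_1\le C\big\|(|q_1-q_0|-\sigma)_+\big\|_1.$$

**Proof.** Apply Theorem 3 with obstacle $g$ and target $f=q_0+\max\{-\sigma,\min\{\sigma,q_1-q_0\}\}$, noting that $|q_0-f|\le\sigma$ and $|q_1-f|=(|q_1-q_0|-\sigma)_+$. $\square$

## 3 Dual characterization of the Pareto front

We first record that the closedness criterion of [1] holds whenever $\varepsilon>E_\infty$. The argument is standard.

**Proposition 5 (Farkas' lemma for a fixed degree).** *For $\varepsilon>E_\infty$,*

$$V(\varepsilon)=\max_{\lambda\in\mathcal Q_n}\Big(\lambda(g)-\int_0^1g-\varepsilon\|\lambda^-\|\Big),\qquad E_1=\max_{\nu\in\mathcal Q_n^+}\Big(\nu(g)-\int_0^1g\Big).$$

*If $q$ attains $E_1$, then every maximizing $\nu$ is supported in $\{q=g\}$.*

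**Proof.** If $p$ is feasible for $(\mathrm P_\varepsilon)$ and $\lambda\in\mathcal Q_n$, then $\int_0^1p-\lambda(g)=\lambda(p-g)\ge-\varepsilon\|\lambda^-\|$. This gives the inequality $\ge$ in the first formula.

Let $a_t$ denote evaluation at $t$ on $\Pi_n$. By [20, Chapter 3], the pairs $(a,b)$ such that $a(p)\le b$ for all feasible $p$ form the closure of the convex cone generated by

$$(a_t,\,g(t)+\varepsilon),\qquad(-a_t,\,-g(t)),\qquad(0,1),\qquad t\in[0,1].$$

Choose $\bar p\in\Pi_n$ with $g<\bar p<g+\varepsilon$. The linear form $(a,b)\mapsto b-a(\bar p)$ is positive on the compact set of generators, so the cone is closed. Representing in it the valid inequality $-\int_0^1p\le-\int_0^1g-V(\varepsilon)$, we obtain a rule $\lambda$ that attains $V(\varepsilon)$.

Dropping the upper constraints gives the second formula. Finally, a maximizing $\nu$ satisfies $\nu(q-g)=0$. $\square$

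For lower bounds on $\Phi$ we let the degree tend to infinity. In the limit, the extreme Fourier coefficients of a feasible polynomial define a bounded analytic function that obeys pointwise constraints.

**Lemma 6.** *Let $a>1$ and let $I$ be an arc. Let $F\in H^\infty$ have real Taylor coefficients and satisfy $|F|\le1/2$ a.e. off $I$. Then there exist $G\in H^\infty$ with real Taylor coefficients and a real $u\in L^\infty$ such that*

$$|G|\le\min\{u,\,a-u\}\ \text{ a.e.},\qquad|G-F|\le u-|F|\ \text{ a.e. off }I.\tag{5}$$

*Moreover, along a sequence of degrees $n$ there are $g_n\in\mathcal C[0,1]$ with $-1\le g_n\le0$ for which*

$$\liminf\big(V(a)-E_1\big)\ge\int(u-|F|)\,d\mu,\qquad\limsup E_1\le2\int_I|F|\,d\mu.\tag{6}$$

**Proof.** With $m=\lfloor\sqrt n\rfloor$, put $F_n=\kappa_m*F$, $A_n=\kappa_m*|F|\ge|F_n|$, and

$$q_n=\operatorname{Re}(z^{-n}F_n)+A_n-1\in\Pi_n.$$

Then $-1\le q_n\le2A_n-1$. Choose an even continuous $g_n$ with $-1\le g_n\le\min\{q_n,0\}$, equal to $-1$ on a finite $n^{-2}$-net of the circle, and equal to $\min\{q_n,0\}$ outside a set of length $1/n$. The functions $q_n-g_n$ are nonnegative and uniformly bounded. They tend to $0$ in measure off $I$, and $\limsup\|q_n-g_n\|_1\le2\int_I|F|\,d\mu$. This gives the second inequality in (6).

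Let $p_n$ solve $(\mathrm P_a)$ for $g_n$; this problem is feasible because $0$ satisfies its constraints. Then $-1\le p_n\le a$, and $p_n\le a-1$ on the net. By Bernstein's inequality, $p_n\le a-1+a/n$ everywhere. Along a subsequence,

$$p_n+1\to u,\qquad2z^np_n\to G\qquad\text{weak}^*\text{ in }L^\infty.$$

Since $z^np_n$ is an analytic polynomial with real coefficients, $G$ lies in $H^\infty$ and has real coefficients. Likewise $q_n+1\to|F|$ and $2z^nq_n\to F$ weak$^*$. As $V(a)-E_1\ge\int(p_n-q_n)\,d\mu$, the first inequality in (6) follows.

To prove (5), consider real, uniformly bounded $v_n\in\mathcal T_n$ with $v_n\to v$ and $2z^nv_n\to\tilde v$ weak$^*$. Suppose that the negative parts of $v_n$ tend to $0$ in measure on a set $\Sigma$. For $|j|\ge2$ the spectrum of $z^{jn}v_n$ escapes to infinity, so $z^{jn}v_n\to0$ weak$^*$. Hence, for fixed $N$ and $s$,

$$\kappa_N(n\theta+s)\,v_n\ \longrightarrow\ v+(1-1/N)\operatorname{Re}(e^{is}\tilde v)\qquad\text{weak}^*,$$

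and the limit is nonnegative a.e. on $\Sigma$. Letting $N\to\infty$ and letting $s$ run over the rationals, we get $|\tilde v|\le v$ a.e. on $\Sigma$. Apply this to $p_n+1$ and $a-1-p_n$ on the whole circle, and to $p_n-q_n\ge g_n-q_n$ off $I$. $\square$

If $-1\le g\le0$, then $E_1\le E_\infty\le1$. Since $V$ is nonincreasing, such functions satisfy

$$V(a)-E_1\le(\Phi(a)-1)\,E_1.\tag{7}$$

In proving upper bounds on $\Phi$, we may subtract from $g$ a best uniform majorant and rescale. We call $g$ *normalized* if $E_\infty=1$ and $-1\le g\le0$.

## 4 Characterization of the uniform end of the front

Both halves of the next proof involve analytic functions with values in the thin ellipse

$$\mathcal E=\{\xi\in\mathbb C:\ |\xi|+|1-\xi|\le1+2\eta\}.$$

**Theorem 7 (The cost of near-optimality in the uniform norm).** *One has $\Phi(a)<\infty$ for every $a>1$, and*

$$\lim_{\eta\downarrow0}\sqrt\eta\,\log\Phi(1+\eta)=\frac{\pi^2}2.$$

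*In particular, $\Phi(1)=\infty$.*

**Proof.** *Upper bound.* Let $g$ be normalized and put $\delta=E_1$. Theorem 3 with $h=g$ gives a majorant $q\in\Pi_n$ with

$$-1\le q\le\Gamma,\qquad\|q_+\|_1\le\|q-g\|_1\le\Gamma\delta.$$

Let $\eta>0$ be smaller than a suitable absolute constant, and set

$$\sigma=\eta^2,\qquad m=\lceil\sigma^2n\rceil,\qquad\ell=1/(\sigma^3n).$$

Then $m-1<\sigma^2n$ and $m\ell\ge1/\sigma$. Let $B=\{q\ge\sigma\}$, and let $B_j$ be the set of points of the circle at distance at most $j\ell$ from $B$.

*Step 1: the set $B_2$ is small.* By Bernstein's inequality, $q\ge\sigma/2$ on the arc of radius $\rho=\sigma/(2\Gamma n)$ about any point of $B$. Take a maximal disjoint family of such arcs. After dilation by a factor $C\sigma^{-4}$ they cover $B_2$. An arc with centre $\theta$ and radius $s\le\pi$ has $\mu$-measure comparable to $s(\omega(\theta)+s)$. Therefore

$$\mu(B_2)\le C\sigma^{-8}\mu\{q\ge\sigma/2\}\le C\sigma^{-9}\delta.\tag{8}$$

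*Step 2: a complex form of $q$.* Put $w=q+\frac12$, $\tau(s)=\max\{-1,\min\{1,s/(1-\sigma^2)\}\}$, and

$$W=\sum_{|k|\le n}\big(1-\tau(k/n)\big)\,\widehat w(k)\,z^k.$$

Since $\tau$ is odd, $\operatorname{Re}W=w$. The spectrum of $W$ lies in $[-n,(1-\sigma^2)n]$.

Extend $\tau(s)-s$ by zero outside $[-1,1]$. The result is a Lipschitz function, and both it and its derivative have $L_2(\mathbb R)$ norm at most $C\sigma$. So its Fourier transform has $L_1(\mathbb R)$ norm at most $C\sigma$. It follows that

$$\|W-(w+iw'/n)\|_\infty\le C\sigma,$$

where the prime denotes $d/d\theta$. In particular, $\|W\|_\infty\le C$.

Let $\theta_0\notin B_1$ and $v=w\,\kappa_m(\cdot-\theta_0)/m$. Off $B$ we have $|w|\le\frac12+\sigma$, and on $B$ the factor $\kappa_m(\cdot-\theta_0)/m$ is at most $\pi^2\sigma^2$. So $\|v\|_\infty\le\frac12+\sigma$. Moreover, $v\in\mathcal T_N$ with $N=n+m-1\le(1+\sigma^2)n$, and $v$ agrees with $w$ to first order at $\theta_0$. The Bernstein–Szegő inequality $v^2+(v'/N)^2\le\|v\|_\infty^2$ now gives

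$$|W|\le\tfrac12+C\sigma\qquad\text{off }B_1.\tag{9}$$

*Step 3: an analytic cut-off with values in $\mathcal E$.* Let $H$ be the analytic function in the disc whose real part is the Poisson integral of $1_{B_2}$, with $H(0)$ real. Define $b>0$ by $\sinh b=\sqrt\eta$, and put

$$L=e^{\pi^2/(4b)},\qquad\zeta=\frac{2b}\pi\big[\log(H+\sigma)-\log(H+\sigma/L)\big],\qquad\phi_0=\sin^2\zeta.$$

The arguments of $H+\sigma$ and $H+\sigma/L$ lie in $(-\pi/2,\pi/2)$ and have the same sign. So $|\operatorname{Im}\zeta|\le b$, and

$$|\phi_0|+|1-\phi_0|=\cosh(2\operatorname{Im}\zeta)\le1+2\eta.$$

Almost everywhere on $B_2$ we have $\operatorname{Re}H=1$, and hence $|\phi_0|\le C\sigma$. Next,

$$\zeta-\frac\pi2=\frac{2b}\pi\big[\log(1+H/\sigma)-\log(1+LH/\sigma)\big],$$

and $|\log(1+\xi)|\le|\xi|$ when $\operatorname{Re}\xi\ge0$. Hence $|1-\phi_0|\le CL|H|/\sigma$.

Let $\phi=\kappa_m*\phi_0\in\mathcal P_{m-1}$. The set $\mathcal E$ is convex, and the mass of $\kappa_m$ outside $[-\ell,\ell]$ is at most $C\sigma$. Thus

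$$|\phi|+|1-\phi|\le1+2\eta\ \text{ everywhere},\qquad|\phi|\le C\sigma\ \text{ on }B_1.\tag{10}$$

Fix $r>2$. Then $\omega$ is a Muckenhoupt $A_r$ weight, so harmonic conjugation and the Fejér means are uniformly bounded on $L_r(\mu)$ [21]. By (8),

$$\|1-\phi\|_r^r\le C_r(L/\sigma)^r\mu(B_2)\le C_rL^r\sigma^{-r-9}\delta.\tag{11}$$

*Step 4: the majorant.* Define

$$f:=\operatorname{Re}(\phi W)-\tfrac12+\tfrac12|1-\phi|=q+\operatorname{Re}\big((\phi-1)W\big)+\tfrac12|1-\phi|.$$

This function is even, because $\phi$ and $W$ have real Fourier coefficients. By (9) and (10), off $B_1$ the first expression is at most $\eta+C\sigma$ and the second is at least $q-C\sigma$. On $B_1$ we have $|f|\le C\sigma$. Hence, on the whole circle,

$$g-C\sigma\le f\le\eta+C\sigma,\qquad|f-q|\le C|1-\phi|.$$

Now $\phi W\in\mathcal T_n$, and $|1-\phi|$ has Lipschitz constant at most $C\sigma^2n$. Using Jackson's theorem and adding a constant, we find $q_0\in\Pi_n$ with $q_0\ge g$ and $\|q_0-f\|_\infty\le C_1\sigma$, where $C_1$ is absolute. Then

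$$\big(|q-q_0|-(C_1+1)\sigma\big)_+\le(|q-f|-\sigma)_+\le\sigma^{1-r}|q-f|^r.$$

By Corollary 4 and (11), there is a majorant $p\in\Pi_n$ of $g$ with $p\le\eta+C\sigma$ and $\|p-q\|_1\le C_rL^r\sigma^{-2r-8}\delta$. Consequently,

$$\Phi(1+\eta+C\eta^2)\le C_r\,\eta^{-4r-16}\,e^{r\pi^2/(4b)}.$$

So $\Phi$ is finite on $(1,\infty)$. Since $b/\sqrt\eta\to1$ and $r>2$ is arbitrary, $\limsup_{\eta\downarrow0}\sqrt\eta\log\Phi(1+\eta)\le\pi^2/2$.

*Lower bound.* Fix $\beta\in(0,1)$, let $\eta$ be small depending on $\beta$, and put

$$d=\exp\Big(-\frac{\pi(\pi-2\beta)}{4\sqrt\eta}\Big),\qquad I=\{|\theta|<d\}.$$

Let $F$ be the outer function with $F(0)>0$, $|F|=1/\eta$ on $I$ and $|F|=1/2$ off $I$. Apply Lemma 6 with $a=1+\eta$, and now let $\phi:=G/F\in H^\infty$. By (5) we have $|G|\le1$, so $|\phi|\le\eta$ on $I$. Off $I$, (5) gives $|G|+|G-F|\le\frac12+\eta$. Thus the boundary values of $\phi$ lie in $\mathcal E$. By convexity, $\phi$ maps the disc into $\mathcal E$, and it is real on $(-1,1)$.

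Put $R=\frac12+\eta$ and write $\phi(x)=\frac12-R\cos\psi(x)$ with $\psi(x)\in[0,\pi]$. We claim that

$$|\psi'(x)|\le\frac{8\sqrt\eta}{\pi(1-x^2)},\qquad-1<x<1.\tag{12}$$

We may assume that $\phi$ is nonconstant, so that it maps into the interior of $\mathcal E$. The half-height of $\mathcal E$ at $\phi(x)$ is

$$\rho=\sqrt{\eta+\eta^2}\,\sin\psi(x)\le2\sqrt\eta\,R\sin\psi(x).$$

The tangents at $\phi(x)\pm i\rho$ bound a strip, or a sector of half-angle $\gamma\in(0,\pi/2)$, that contains $\mathcal E$. Its hyperbolic density at $\phi(x)$ is $\pi/(2\rho)$ for the strip, and $\pi\tan\gamma/(2\gamma\rho)\ge\pi/(2\rho)$ for the sector. The Schwarz–Pick lemma gives $\pi|\phi'(x)|/(2\rho)\le2/(1-x^2)$, which implies (12).

The harmonic measure of the complement of $I$ at $x_0=1-\eta d$ is at most $C\eta$. So $|\phi(x_0)|\le C\eta$ and $\psi(x_0)\le C\sqrt\eta$. Integrating (12) between $x_1=1-\eta$ and $x_0$, we find

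$$\psi(x_1)\le C\sqrt\eta+\frac{4\sqrt\eta}\pi\log\frac2d\le\pi-\beta.$$

Therefore $1-\phi(x_1)\ge\frac12-R\cos\beta\ge c_\beta$. The Poisson kernel at $x_1$ is at most $2/\eta$, so $\int|1-\phi|\,d\theta\ge c_\beta\eta$. The set $\{\omega<\eta^2\}$ contains $I$ and contributes at most $C\eta^2$ to this integral. Hence $\int_{I^c}|1-\phi|\,d\mu\ge c_\beta\eta^3$.

Since $\mu(I)\le d^2$, (5) yields

$$\int(u-|F|)\,d\mu\ge\frac12\int_{I^c}|1-\phi|\,d\mu-\frac{d^2}\eta\ge c_\beta\eta^3,\qquad\int_I|F|\,d\mu\le\frac{d^2}\eta.$$

By (6) and (7), $\Phi(1+\eta)\ge c_\beta\eta^4d^{-2}$. Thus $\liminf_{\eta\downarrow0}\sqrt\eta\log\Phi(1+\eta)\ge\pi(\pi-2\beta)/2$, and we let $\beta\downarrow0$. $\square$

## 5 Characterization of the $L_1$ end of the front

We need a restricted weak type estimate. It is the analogue on the circle of Chanillo's theorem on Legendre series [22].

**Lemma 8.** *Let $Q$ be the orthogonal projection of $L_2(\mu)$ onto $\mathcal P_n$. If $A,B$ are measurable sets and $|f|\le1_A$, then*

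$$\int_B|Qf|\,d\mu\le C\mu(A)^{3/4}\mu(B)^{1/4}.$$

**Proof.** Let $\varphi_j\in\mathcal P_j$ be the orthonormal polynomials of $\mu$. For $m\ge1$, the function $z^{-m}\varphi_{2m}$ is a unit vector of $\mathcal T_m\ominus\mathcal T_{m-1}$. An orthonormal basis of this plane is obtained by normalizing $P_m^{(0,0)}(\cos\theta)$ and $\sin\theta\,P^{(1,1)}_{m-1}(\cos\theta)$, where $P_m^{(\alpha,\alpha)}$ are Jacobi polynomials. The normalizing factors are of order $\sqrt m$, and

$$|P_m^{(\alpha,\alpha)}(\cos\theta)|\le C(m+1)^{-1/2}\omega^{-\alpha-1/2},\qquad\alpha=0,1,$$

by [23, Theorem 7.32.2]. Also $\varphi_{2m+1}=z\varphi_{2m}$, because $\omega$ has period $\pi$. Hence $|\varphi_j|\le C\omega^{-1/2}$ for all $j$.

Put $\varphi=\varphi_{n+1}$ and $\varphi^*=z^{n+1}\bar\varphi$. By the Christoffel–Darboux formula [23, Section 11.4], the kernel of $Q$ is

$$\frac{\varphi^*(z)\overline{\varphi^*(z')}-\varphi(z)\overline{\varphi(z')}}{1-z\overline{z'}}.$$

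Writing $P_+$ for the unweighted Riesz projection, we obtain

$$|Qf|\le C\omega^{-1/2}\sum_{i=1,2}|P_+(\omega^{1/2}f_i)|\qquad\text{with }|f_i|\le1_A.$$

Since $|\omega(\theta)^{1/4}-\omega(\theta')^{1/4}|\le\omega(\theta)^{-3/4}|z-z'|$, the commutator of $P_+$ with multiplication by $\omega^{1/4}$ has a kernel bounded by $\omega(\theta)^{-3/4}$. Therefore

$$|Qf|\le C\omega^{-3/4}\sum_{i=1,2}|P_+(\omega^{3/4}f_i)|+C\omega^{-3/2}\int_A\omega^{-1/2}\,d\mu.$$

By M. Riesz's theorem, the first term has $L_{4/3}(\mu)$ norm at most $C\mu(A)^{3/4}$, and Hölder's inequality bounds its integral over $B$.

For the second term, note that $\mu\{\omega<s\}\le Cs^2$. This gives $\int_A\omega^{-1/2}d\mu\le C\mu(A)^{3/4}$ and $\int_B\omega^{-3/2}d\mu\le C\mu(B)^{1/4}$. $\square$

**Proposition 9 (Regularity of best $L_1$ majorants).** *Let $g\in\mathcal C[0,1]$, and let $q\in\Pi_n$ attain $E_1$. Then*

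$$\mu\{q-g>s\}\le C\,E_1E_\infty\,s^{-2}\qquad\forall s>0.$$

**Proof.** We may assume that $g$ is normalized. Put $\delta=E_1\le1$. Proposition 5 gives $\nu\in\mathcal Q_n^+$ supported in $\{q=g\}$. Regarded as an even measure on the circle, $\nu$ agrees with $\mu$ on $\mathcal T_n$.

By the Fejér–Riesz theorem, $q+1=|v|^2$ with $v\in\mathcal P_n$, and $|v|\le1$ on the support of $\nu$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mu)$. For $k\in\mathcal P_n$ we have $v\bar k\in\mathcal T_n$, so Lemma 1 gives

$$|\langle v,k\rangle|=\Big|\int v\bar k\,d\nu\Big|\le\int S|k|\,d\nu=\int S|k|\,d\mu\le C\|k\|_1.$$

Since $(|v|-1)_+\le q_+\le q-g$, Lemma 2 gives $v=x+y$ with $x,y\in\mathcal P_n$, $\|x\|_1\le C\delta$ and $\|y\|_\infty\le C$. Hence

$$|\langle x,k\rangle|\le C\min\{\|k\|_1,\ \delta\|k\|_\infty\}\qquad\forall k\in\mathcal P_n.$$

Applying Lemma 2 to $k$, we deduce that $|\langle x,k\rangle|\le CK(\delta,k)$.

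Take $A=\{|x|>s\}$ and $k=Q(1_A\,x/|x|)$. By (3) and Lemma 8,

$$s\,\mu(A)\le\langle x,k\rangle\le C\mu(A)^{3/4}\delta^{1/4}.$$

That is, $\mu\{|x|>s\}\le C\delta s^{-4}$. Since $q-g\le|v|^2\le2|x|^2+C$, the assertion follows for $s$ larger than an absolute constant. For smaller $s$ it follows from Markov's inequality. $\square$

**Theorem 10 (The cost of a loose uniform bound).** *There are absolute constants $c,C>0$ such that*

$$\frac ca\le\Phi(a)-1\le\frac Ca\qquad\forall a\ge2.$$

*Moreover, for each $a\ge2$ there exist $n$ and $g\in\mathcal C[0,1]$ with $-1\le g\le0$ and $V(a)-E_1\ge c/a$.*

**Proof.** *Upper bound.* Let $g$ be normalized, let $q$ attain $E_1$, and let $s\ge1$. Since $q\ge-1$ and $g\le0$, Proposition 9 gives

$$\|(|q|-s)_+\|_1\le\|(q-g-s)_+\|_1\le CE_1/s.$$

Corollary 4 with $q_0=0$ and $q_1=q$ yields $\Phi(1+Cs)\le1+C/s$. This proves the bound for large $a$. For the remaining $a\ge2$ it follows from $\Phi(2)<\infty$.

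*Lower bound.* By (7), it suffices to prove the last assertion. Put

$$I=\{|\theta|<\pi/2\},\qquad\Omega=z(1-z^2),\qquad\xi=\frac{1-z}{1+z},\qquad U=\gamma\,\frac{1-\xi^2}{(1+\sqrt{1+\xi^2})^3},$$

where the square root is the principal one. The function $U$ is analytic in the disc and has real Taylor coefficients. We have $1-\xi^2=4z/(1+z)^2$ and $|1+\sqrt{1+\xi^2}|\ge c/|1+z|$. So we can fix an absolute $\gamma>0$ for which

$$|U|\le\tfrac12|z|\,|1+z|\le1.$$

On $I$, $\xi$ is purely imaginary with $|\xi|<1$, so $U>0$ there. Also $U(0)=0$, and $U$ is continuous at $1$ with $U(1)=\gamma/8$.

We claim that every $G\in H^\infty$ with $|G|\le a$ satisfies

$$D:=\int_I(|G\Omega|-U)\,\frac{d\theta}{2\pi}+\int_{I^c}|G\Omega-U|\,\frac{d\theta}{2\pi}\ \ge\ \frac{c_0}a,\tag{13}$$

with an absolute $c_0>0$. Let $Z=1+G\Omega-U$. Then $Z(0)=1$, and the unweighted $H^1$ norm of $Z$ is at most $1+D$, because $0\le U\le1$ on $I$. In particular $D\ge0$. Factor $Z=Z_1Z_2$ with $\|Z_i\|_{H^2}^2\le1+D$. As $Z_1(0)Z_2(0)=1$,

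$$\sum_{i=1,2}\|Z_i-Z_i(0)\|_{H^2}^2\le2+2D-|Z_1(0)|^2-|Z_2(0)|^2\le2D.$$

Let $s=c_1/a$ and $x=1-s$, where $c_1$ is a small absolute constant. Then $|Z_i(x)-Z_i(0)|\le\sqrt{2D/s}$. So either $D>s$ or $|Z(x)-1|\le6\sqrt{D/s}$. On the other hand,

$$|Z(x)-1|\ge U(x)-2as\ge\gamma/16$$

if $c_1$ is small enough. This proves (13).

For $0<\rho<1$, put $F(z)=(U/\Omega)(\rho z)$. Then $|F(z)|\le1/(2|1-\rho z|)$. Thus $F\in H^\infty$, $|F|\le1/2$ off $I$, and $|F\Omega|\le2$. Moreover, $F\Omega\to U$ a.e. as $\rho\to1$. Fix $\rho$ so that $\int|F\Omega-U|\,d\theta/2\pi\le c_0/(2a)$, and apply Lemma 6. By (5), $|G|\le a$. Since $d\mu=\frac\pi4|\Omega|\,\frac{d\theta}{2\pi}$, (5) and (13) give

$$\frac4\pi\int(u-|F|)\,d\mu\ \ge\ \int_I(|G\Omega|-|F\Omega|)\frac{d\theta}{2\pi}+\int_{I^c}|G\Omega-F\Omega|\frac{d\theta}{2\pi}\ \ge\ \frac{c_0}{2a}.$$

The conclusion follows from (6). $\square$

## 6 Applications

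### 6.1 Application to Farkas multipliers

For $\gamma\ge1$, consider the following certificate, whose multipliers all have one sign:

$(\mathcal B_\gamma)\quad\exists\nu\in\mathcal Q_n^+$ such that $\gamma\big(\nu(g)-\int_0^1g\big)\ge\alpha$.

**Corollary 11 (Degree-independent Farkas lemma).** *Let $a>1$ and $\gamma\ge1$. The following statements are equivalent:*

(i) *$(\mathcal A)\Longrightarrow(\mathcal B_\gamma)$ for all $n\ge1$, $g\in\mathcal C[0,1]$, $\varepsilon\ge aE_\infty$ and $\alpha\in\mathbb R$;*

(ii) *$\gamma\ge\Phi(a)$.*

*In particular,* (i) *holds with some finite $\gamma$ for every $a>1$, and with $\gamma=1+C/a$ for $a\ge2$.*

**Proof.** Statement $(\mathcal A)$ means that $\alpha\le V(\varepsilon)$. By Proposition 5, $(\mathcal B_\gamma)$ means that $\alpha\le\gamma E_1$. Now use the definition of $\Phi$ and Theorems 7 and 10. $\square$

**Corollary 12 (Size of the multipliers).** *Let $g\in\mathcal C[0,1]\setminus\Pi_n$ and $\varepsilon\ge4E_\infty$. Every $\lambda\in\mathcal Q_n$ that attains $V(\varepsilon)$ in Proposition 5 satisfies*

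$$\|\lambda^-\|\le C\,E_1E_\infty\,\varepsilon^{-2}.$$

**Proof.** Using the same $\lambda$ at level $\varepsilon/2$, we get $V(\varepsilon/2)\ge V(\varepsilon)+\frac\varepsilon2\|\lambda^-\|$. We also have $V(\varepsilon)\ge E_1$, while $V(\varepsilon/2)\le E_1(1+CE_\infty/\varepsilon)$ by Theorem 10. $\square$

### 6.2 An error bound for positive quadrature rules

The last result is an error bound in the spirit of Hoffman [24], for the linear system that defines $\mathcal Q_n^+$. Its constant does not depend on the number of moment equations. Put

$$\Delta(m):=\sup\Big\{\inf_{\nu\in\mathcal Q_n^+}\|\lambda-\nu\|\ :\ n\ge1,\ \lambda\in\mathcal Q_n,\ \|\lambda^-\|\le m\Big\}.$$

Here $\nu$ may use nodes other than those of $\lambda$.

**Theorem 13 (Degree-independent error bound).** *There are absolute constants $c,C>0$ such that*

$$c\sqrt m\le\Delta(m)\le C\sqrt m\qquad\forall m\in(0,1].$$

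**Proof.** *Upper bound.* Let $\lambda\in\mathcal Q_n$ with $\|\lambda^-\|\le m$, and put $a=2/\sqrt m$. If $\|g\|_\infty\le1$, then $E_1\le E_\infty\le2$. Proposition 5 and Theorem 10 give

$$\lambda(g)-\max_{\nu\in\mathcal Q_n^+}\nu(g)\le V(3a)-E_1+3am\le\frac Ca+3am\le C\sqrt m.$$

The probability measures on $[0,1]$ that agree with $dt$ on $\Pi_n$ form a weak$^*$ compact convex set containing $\mathcal Q_n^+$. By the Hahn–Banach theorem, one of them, say $\nu$, is within $C\sqrt m$ of $\lambda$ in total variation.

By Carathéodory's theorem, the part of $\nu$ outside the support of $\lambda$ can be replaced by a finitely supported positive measure with the same integrals on $\Pi_n$, and so with the same mass. This produces an element of $\mathcal Q_n^+$ and does not increase the distance to $\lambda$.

*Lower bound.* Let $a\ge4$, and take $n$ and $g$ from the last assertion of Theorem 10. Let $\lambda\in\mathcal Q_n$ attain $V(a)$. By Corollary 12, $\|\lambda^-\|\le C_2/a^2$, where we may assume $C_2\ge16$. Since $\|g\|_\infty\le1$, Proposition 5 gives, for every $\nu\in\mathcal Q_n^+$,

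$$\|\lambda-\nu\|\ge\lambda(g)-\nu(g)\ge V(a)-E_1\ge c/a.$$

It remains to choose $a=\sqrt{C_2/m}$. $\square$

## References

[1] N. Dinh, M. A. Goberna, M. Volle, Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226.

[2] R. Bojanic, R. DeVore, On polynomials of best one sided approximation, Enseign. Math. 12 (1966).

[3] A. Pinkus, *On $L^1$-Approximation*, Cambridge University Press, 1989.

[4] B. Sendov, V. A. Popov, *The Averaged Moduli of Smoothness*, Wiley, 1988.

[5] D. Papp, Semi-infinite programming using high-degree polynomial interpolants and semidefinite programming, arXiv:1512.06796.

[6] P. D. Khanh, V. V. H. Khoa, T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390.

[7] C. Pouchol, E. Trélat, C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality, arXiv:2603.11859.

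[8] A. Goel, A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006).

[9] P. W. Jones, $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane, Acta Math. 150 (1983).

[10] G. Pisier, Interpolation between $H^p$ spaces and noncommutative generalizations I, Pacific J. Math. 155 (1992).

[11] V. Kaftal, D. Larson, G. Weiss, Quasitriangular subalgebras of semifinite von Neumann algebras are closed, J. Funct. Anal. 107 (1992).

[12] M. Cwikel, J. E. McCarthy, T. H. Wolff, Interpolation between weighted Hardy spaces, Proc. Amer. Math. Soc. 116 (1992).

[13] S. V. Kislyakov, Q. Xu, Interpolation of weighted and vector-valued Hardy spaces, Trans. Amer. Math. Soc. 343 (1994).

[14] S. V. Kislyakov, I. K. Zlotnikov, Coinvariant subspaces of the shift operator and interpolation, Anal. Math. 44 (2018).

[15] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

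[16] V. A. Borovitskiy, $K$-closedness of weighted Hardy spaces on $\mathbb T^2$ (in Russian), arXiv:1707.05239.

[17] J. Bourgain, Homogeneous polynomials on the ball and polynomial bases, Israel J. Math. 68 (1989).

[18] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[19] Yu. A. Brudnyi, N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces I*, North-Holland, 1991.

[20] M. A. Goberna, M. A. López, *Linear Semi-Infinite Optimization*, Wiley, 1998.

[21] R. Hunt, B. Muckenhoupt, R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, Trans. Amer. Math. Soc. 176 (1973).

[22] S. Chanillo, On the weak behaviour of partial sums of Legendre series, Trans. Amer. Math. Soc. 268 (1981).

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[24] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).
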